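# The Measurement Cost of a Quantum Natural-Gradient Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum natural gradient (QNG) preconditions the gradient of a variational circuit by the quantum Fisher information matrix (QFIM). Many surrogates and matrix-free schemes avoid measuring this matrix, but it has remained unclear whether the step itself is expensive. We determine its cost up to logarithmic factors. Consider a circuit with $p$ parameters and a black-box input state, and let each experiment use the state preparation, its inverse or their conjugates at most $q$ times. For every fixed ridge and every $q$, computing the QNG step to error $\varepsilon$ in the natural norm takes

$$\widetilde\Theta\left(\frac{p^3}{q^3\varepsilon^2}+\frac{p^2}{q\varepsilon^2}+\frac{p^{3/2}}{\varepsilon}\right)$$

state preparations in the worst case. For constant $q$, the cost is $\Theta(p^3/\varepsilon^2)$, so measuring every QFIM entry separately is optimal. The lower bound holds even when the gradient is supplied exactly, the QFIM is well conditioned, and all propagated generators have logarithmic Pauli weight. It also applies to biased surrogates: below the threshold, no method does appreciably better than the plain gradient direction on instances where QNG is better by a large constant factor. The matching algorithm works for every circuit and gains a factor cubic in $q$ until $q$ reaches $\sqrt p$.

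## 1 Introduction

A variational quantum algorithm tunes $\vec\theta\in\mathbb R^p$ to lower the expectation $C(\vec\theta)$ of an observable in the state $U(\vec\theta)|\psi_{\rm in}\rangle$. Quantum natural gradient [22] measures step length by the change in this state. With metric $F$, gradient $g$ and ridge $\lambda$, its step is proportional to

$$x^\star=(F+\lambda I)^{-1}g .$$

The gradient can be estimated to Euclidean error $\varepsilon$ from $O(p^2/\varepsilon^2)$ shots. Estimating $F$ entry by entry and solving for $x^\star$ takes $O(p^3/\varepsilon^2)$.

Much work aims to remove the extra factor of $p$. One approach substitutes a cheaper matrix, such as a block-diagonal metric [22], a classical Fisher matrix [15], or the truncated and masked covariance of Naved, Xie, Szpankowski and Grama [19]. A second approach estimates the metric stochastically [10, 21] or solves for the step without forming it [9]. Since $x^\star$ has only $p$ entries, it is natural to hope that some method computes it at about the price of a gradient.

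We show that no method does so in general, and we find the true price. Our starting point is the formulation in [19], where $F$ is the covariance of known propagated generators in a state that is accessed only through experiments. We allow arbitrary adaptive experiments, each making at most $q$ coherent queries to the state preparation. Theorem 5.3 gives the optimal total number of queries in every regime.

| Queries per experiment | Total queries for one step |
|---|---|
| $q=O(1)$ | $\Theta(p^3/\varepsilon^2)$ |
| $q\le\sqrt p$ | $\widetilde\Theta(p^3/(q^3\varepsilon^2))$ |
| $\sqrt p\le q\le\sqrt p/\varepsilon$ | $\widetilde\Theta(p^2/(q\varepsilon^2))$ |
| $q\ge\sqrt p/\varepsilon$ | $\widetilde\Theta(p^{3/2}/\varepsilon)$ |

All the methods cited above have $q\le2$. Theorem 5.5 shows that accepting bias does not help in the worst case. With $o(p^3)$ shots, these methods recover a vanishing share of the advantage of QNG over gradient descent.

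The three factors of $p$ have separate sources. Our hard state has a branch of probability about $1/p$ on which half of the generators act in unison, and this branch changes $F$ by a constant in operator norm. The change is described by a vector with about $p$ unknown coordinates. Those coordinates belong to anticommuting observables, so one copy informs us about essentially one of them. Coherence amplifies both the rare branch and the search over observables. The information per experiment therefore grows as $q^4$, and the information per query as $q^3$.

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 constructs the hard instance and the algorithm. Section 5 states the guarantees, and Section 6 discusses their scope. Complete proofs are in the appendices.

## 2 Related Work

Van Straaten and Koczor [23] give upper bounds for entrywise estimation. They show that the metric cost is negligible under conditions on the Hamiltonian or on the decay of the gradient. Gacon et al. [9] prove a bound cubic in $p$ for the metric-based update. For their matrix-free update they prove a quadratic bound on sampling cost at a fixed finite-difference parameter and inner iteration count. Our result implies that no choice of these yields the true step with $o(p^3)$ shots in general. Naved et al. [19, 20] bound the sampling error of local surrogates and treat the bias as a separate term. To our knowledge, no lower bound separating the QNG step from the gradient was known.

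In classical statistics, Bhattacharjee, Campbell and Shome [4] show that $\widetilde O(p/(\lambda\varepsilon^2))$ samples determine the damped natural gradient from a given gradient, in the norm we use. They also prove a matching lower bound up to a logarithm. Their upper bound covers commuting generators, so noncommutativity costs a factor of about $p^2$.

Bounding the trace of the Fisher information over all measurements goes back to Gill and Massar [11]. Related arguments treat few-copy measurements [6, 14] and unitary tomography [25]. Lower bounds for incompatible observables without quantum memory appear in [5]. The passage from Fisher information to mutual information follows [2]. Our new ingredient is a trace bound for experiments with coherent access to a state preparation and its inverse. Its leading term is controlled by an orthogonality argument in the spirit of [3].

The fully coherent lower bound is closely related to the tomography bound of [1], and our proof combines the ideas of [7] and [8]. The algorithm uses singular value transformation [12], spectral amplification [17], and interference with a uniform reference state as in [1].

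## 3 Background and Setup

### 3.1 Circuit model and natural-gradient step

The circuit $U(\vec\theta)$ consists of fixed gates and $p$ trainable gates $\exp(i\theta_jG_j)$, where each $G_j$ is a Pauli string. Its input is $V|0\rangle$, and its output is $\psi=U(\vec\theta)V|0\rangle$. As in [19], $\partial_j\psi=i\widetilde G_j\psi$, where $\widetilde G_j=U_{>j}G_jU_{>j}^\dagger$ and $U_{>j}$ is the part of the circuit after gate $j$.

The cost is $C=\langle\psi,\mathcal M\psi\rangle$, with $\|\mathcal M\|_{\rm op}\le1$. Set

$$F_{jl}=\Re\langle\widetilde G_j\widetilde G_l\rangle-\langle\widetilde G_j\rangle\langle\widetilde G_l\rangle,\qquad g_j=\Re\langle i\widetilde G_j\psi,\mathcal M\psi\rangle .$$

Thus the QFIM is $4F$ and $\nabla C=2g$. We have $F\succeq0$, $F_{jj}\le1$ and $\|F\|_{\rm op}\le p$.

Write $|v|$ for the Euclidean norm. Define the natural norm and the *gain* of a direction by

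$$\|v\|_\lambda^2=v^\top(F+\lambda I)v,\qquad \Gamma(v)=\frac{(g^\top v)^2}{\|v\|_\lambda^2},\qquad\Gamma(0)=0 .$$

The step $x^\star$ minimizes the local model $\frac12\|v\|_\lambda^2-g^\top v$. A vector $v$ is suboptimal by $\frac12\|v-x^\star\|_\lambda^2$, and its best multiple lowers the model by $\Gamma(v)/2$.

Centering $\widetilde G_j$ does not change $g_j$, so Cauchy–Schwarz gives $(g^\top v)^2\le v^\top Fv$. Hence $\|x^\star\|_\lambda\le1$.

### 3.2 Access model

The circuit, $\vec\theta$ and $\mathcal M$ are known, and $V$ is a black box. A *query* is one use of $V$, $V^\dagger$, $\overline V$ or $V^\top$, possibly controlled. A device that implements $V$ gate by gate can implement all four.

**Definition 3.1 (Coherence-limited protocol).** An *experiment* starts finitely many qubits in $|0\rangle$, applies arbitrary known unitaries and queries, and measures every qubit. A *$q$-coherent protocol* runs adaptively chosen experiments with at most $q$ queries each, keeping only classical data between them. Its cost $T$ is the maximum total number of queries.

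Classical shadows, parameter shifts and Hadamard tests with inserted generators have $q=1$. Swap tests and compute–uncompute fidelity circuits have $q=2$. For constant $q$, the cost is the number of shots up to a constant factor.

Let $T_\lambda(p,q,\varepsilon)$ be the least $T$ with the following property. For every $p$-parameter circuit, every $\vec\theta$ and every $\mathcal M$, some $q$-coherent protocol of cost $T$ returns $v$ satisfying $\|v-x^\star\|_\lambda\le\varepsilon$ with probability at least $2/3$, for every $V$.

The notation $\widetilde O$ hides powers of $\log(p/\varepsilon)$ and constants depending on $\lambda$.

## 4 Hard Instance and Matrix-Free Estimation

### 4.1 A well-conditioned hard instance

Let $p=2m$. For odd $p$, append an $X$ rotation on a fresh qubit in $|0\rangle$. This adds a decoupled coordinate with zero gradient and affects none of the arguments. Fix $0<\alpha\le1/3$ and put

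$$\beta=\sqrt{1-\alpha^2},\qquad d=1-2\alpha^2,\qquad s=\alpha\sqrt m .$$

**Anticommuting strings.** Take a full binary tree with $m$ leaves and depth $\lceil\log_2m\rceil$, with a qubit at each internal node. For leaf $l$, let $\gamma_l$ apply $X$ at each left turn and $Z$ at each right turn on the path to $l$. Add $\lceil12\log_2(1/\alpha)\rceil$ idle qubits, so that this register has dimension $D\ge2^{m-1}\alpha^{-12}$.

The $\gamma_l$ are real, symmetric and pairwise anticommuting. Write $\gamma(u)=\sum_lu_l\gamma_l$. For real $u$ and any real unit vector $\phi$,

$$\gamma(u)^2=|u|^2I,\qquad \phi^\top\gamma_l\gamma_{l'}\phi=\frac{\operatorname{tr}(\gamma_l\gamma_{l'})}{D}=\delta_{ll'} .\tag{1}$$

**Circuit.** Adjoin a marker qubit, a flag qubit $f$, and $m$ probe qubits. Define

$$A_j=|0\rangle\langle0|_f\otimes X_j+|1\rangle\langle1|_f\otimes Z_j,\qquad B_l=X_f\otimes\gamma_l ,$$

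where $X_j$ and $Z_j$ act on probe $j$. The circuit has one rotation generated by each $A_j$ and each $B_l$. The $A_j$ rotation is an $X_j$ rotation between two controlled-Hadamard gates.

We work at $\vec\theta=0$. There $U=I$, and the propagated generators are the $A_j$ and $B_l$. Their Pauli weight is at most $\lceil\log_2p\rceil$ when $p\ge4$.

The observable acts on the probes as $\mathcal M=i|W\rangle\langle0^m|-i|0^m\rangle\langle W|$, where $|W\rangle=m^{-1/2}\sum_jX_j|0^m\rangle$. The one-local Hamiltonian $m^{-1/2}\sum_jY_j$ would give the same gradient.

**Input.** For $z\in\mathbb R^D$ and $c\in\{0,1\}$, let $E_cz=|1\rangle_{\rm marker}\otimes|c\rangle_f\otimes z\otimes|0^m\rangle$. The unknowns are unit vectors $b\in\mathbb R^m$ and $\phi\in\mathbb R^D$. Set

$$E_b=\beta E_0+\alpha E_1\gamma(b),\qquad\psi=E_b\phi,\qquad w=|0\rangle-\psi,\qquad V=I-ww^\top .\tag{2}$$

By (1), $E_b$ is an isometry. The marker makes $\psi$ orthogonal to $|0\rangle$, so $|w|^2=2$. Hence $V$ is a real reflection with $V|0\rangle=\psi$, and all four kinds of query coincide.

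**Lemma 4.1 (Geometry of the instance).** *For $v=(v_A,v_B)\in\mathbb R^m\times\mathbb R^m$, let $\xi=m^{-1/2}\sum_j(v_A)_j$ and $\zeta=b^\top v_B$. Then*

$$g^\top v=\beta^2\xi,\qquad v^\top Fv=\beta^2|v_A|^2+(\beta s\xi+d\zeta)^2+|v_B|^2-\zeta^2 .\tag{3}$$

*In particular, $g$ is independent of $(b,\phi)$. If $s\le1$, then $\frac16I\preceq F\preceq3I$.*

The calculation is in Appendix A.

### 4.2 Estimating the preconditioned residual

Now consider an arbitrary circuit and $0<\lambda\le1$. For $1\le K\le p$, define

$$S=(F+\lambda I)(F+KI)^{-1},\qquad r(x)=S(x^\star-x).$$

The matrix $S$ commutes with $F$ and has spectrum in $[\lambda/K,1]$. A smaller $K$ gives better conditioning but needs a longer coherent experiment.

**Lemma 4.2 (Residual sampling).** *Let $x\in\mathbb R^p$, $\nu=1+2|x|$, $a\ge1$ and $0<\delta\le1/(4a)$. There is an experiment with $O(a\sqrt{p/K}\log^2(p/\delta))$ queries whose output $Y\in\mathbb R^p$ satisfies*

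$$\|Y\|_\lambda^2\le2p\nu^2/a^2 .$$

*If $a=1$ or $|r(x)|\le1/(4a)$, it also satisfies $|\mathbb EY-r(x)|\le2\nu\delta$.*

The proof is in Appendix D.1. Algorithm 1 uses these samples in a stochastic fixed-point iteration and never forms $F$.

> **Algorithm 1: Coherence-limited QNG step**
>
> **Require:** scale $K$, stepsize $\eta$, number of rounds $t_0$, batch sizes $n_t$, amplifications $a_t$, precision $\delta$
>
> 1. Set $x_0=0$.
> 2. For $t=0,\dots,t_0-1$, draw $n_t$ samples from Lemma 4.2 at $x_t$ with amplification $a_t$. With $\bar Y_t$ their mean, set $x_{t+1}=x_t+\eta\bar Y_t$.
> 3. Return $x_{t_0}$.

## 5 Complexity Guarantees

### 5.1 Information per experiment

In the hard instance, draw $b$ and $\phi$ independently and uniformly from their spheres.

**Lemma 5.1 (Quartic information bound).** *Consider an experiment with $k\le D/2$ queries to (2). Let $P_b(y)$ be its outcome distribution averaged over $\phi$. For $m\ge3$ and every unit vector $b$,*

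$$\sum_y\frac{|\nabla_bP_b(y)|^2}{P_b(y)}\le\alpha^2\min\{2000\,k^4,\;32\,mk^2\}.$$

*Here $\nabla_b$ is the gradient on the sphere, and outcomes of probability zero are omitted.*

The second bound is the usual quantum Fisher bound summed over $m$ coordinates. The first has no factor of $m$. Its proof integrates by parts in $\phi$ and is given in Appendix B.2.

**Proposition 5.2 (The direction stays hidden).** *For each $\tau\in(0,1/2]$ there are $c_\tau>0$ and $m_\tau$ such that the following holds for $m\ge m_\tau$. If a $q$-coherent protocol of cost*

$$T\le c_\tau\left(\frac{m^2}{\alpha^2q^3}+\frac m{\alpha^2q}+\frac m\alpha\right)$$

*returns a unit vector $u\in\mathbb R^m$, then $\Pr(|u^\top b|\ge\tau)\le\tau$.*

The proof is in Appendix B.3.

### 5.2 The cost of one step

**Theorem 5.3 (Optimal cost at every coherence level).** *Let*

$$\Phi=\frac{p^3}{q^3\varepsilon^2}+\frac{p^2}{q\varepsilon^2}+\frac{p^{3/2}}{\varepsilon}.$$

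*There are absolute constants $c,p_0>0$ such that, for all $0<\lambda\le1$, $p\ge p_0$, $q\ge1$ and $0<\varepsilon\le1/60$,*

$$c\,\Phi\le T_\lambda(p,q,\varepsilon)\le\widetilde O(\Phi).$$

*Moreover, $T_\lambda(p,1,\varepsilon)=O(p^3/(\lambda\varepsilon)^2)$.*

*The lower bound also holds for $\lambda=0$. It holds on $O(p+\log(1/\varepsilon))$ qubits, with $g$ given exactly, with $\frac16I\preceq F\preceq3I$, and with propagated generators of Pauli weight at most $\lceil\log_2p\rceil$.*

*Proof.* For $s=60\varepsilon$, an accurate step reveals a direction correlated with $b$, so Proposition 5.2 applies (Appendix C.1). The upper bounds follow from entrywise estimation and Algorithm 1 (Appendix D.2). ∎

**Corollary 5.4 (Entrywise estimation is optimal).** *For constant $q$, and $p,\varepsilon$ as above, estimating $F$ to operator-norm error $\varepsilon$ takes $\Theta(p^3/\varepsilon^2)$ shots in the worst case.*

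For comparison, a gradient with Euclidean error $\varepsilon$ costs $O(p^2/\varepsilon^2)$ queries at $q=1$. With unrestricted coherence it costs $\widetilde O(p/\varepsilon)$, by applying [13] with coordinate error $\varepsilon/\sqrt p$. If $F$ were known, these budgets would also suffice for the step at fixed $\lambda$. The metric therefore costs an extra factor $\Omega(p)$ at constant coherence and $\widetilde\Omega(\sqrt p)$ at unrestricted coherence.

### 5.3 Limits of surrogates

A surrogate can be useful without approximating $x^\star$, provided its direction has a larger gain than the gradient. In the worst case, this weaker goal has the same cost.

**Theorem 5.5 (No cheap improvement on the gradient).** *Fix $\lambda\in[0,1]$, $\tau\in(0,1/2]$ and $1<\kappa<1+1/\lambda$, where $1/0=\infty$. There is $c>0$ such that, for all large $p$, some circuit and some distribution of inputs have these properties.*

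1. *The gradient $g$ is the same known vector for every input, and $\Gamma(x^\star)\ge\kappa\,\Gamma(g)$.*
2. *For every $q$, the output $v$ of any $q$-coherent protocol of cost $T\le c\,(p^3/q^3+p^{3/2})$ satisfies $\Gamma(v)\le(1+\tau)\Gamma(g)$ with probability at least $1-\tau$.*

The proof is in Appendix C.2. The ridge $0.1$ used in [19] corresponds to $\lambda=0.025$ in our normalization, which allows any $\kappa<41$.

## 6 Discussion

The worst-case cost of QNG comes from the step itself and cannot be removed by avoiding the matrix. At constant coherence, any guarantee below $p^3$ shots needs a structural assumption. Good conditioning and logarithmic Pauli weight are insufficient, even together. On our instance, the surrogate of [19] has no truncation or masking error at weight $\lceil\log_2p\rceil$, because all the $A_j$ and $B_l$ meet at the flag qubit. Coherence provides a way to lower the cost without such assumptions.

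The lower bounds concern one step with a black-box input. Some restriction of this kind is necessary, because unlimited classical computation can simulate a fully known circuit without measurements. The bounds do not rule out cheap surrogates for shallow, geometrically local circuits, and they do not address the cost of a whole training run. The upper bound assumes noiseless queries. The sharp dependence on $\lambda$ as $\lambda\to0$ and the exact logarithmic factors remain open.

## References

[1] J. van Apeldoorn, A. Cornelissen, A. Gilyén, and G. Nannicini. Quantum tomography using state-preparation unitaries. *SODA*, 2023.

[2] E. Aras, K.-Y. Lee, A. Pananjady, and T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.

[3] C. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 26, 1997.

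[4] S. Bhattacharjee, D. Campbell, and R. Shome. The cost of useful natural gradient updates. arXiv:2609.33499, 2026.

[5] S. Chen, J. Cotler, H.-Y. Huang, and J. Li. Exponential separations between learning with and without quantum memory. *FOCS*, 2021.

[6] S. Chen, W. Gong, and S. Zhou. Instance-optimal high-precision shadow tomography with few-copy measurements: A metrological approach. arXiv:2602.04952, 2026.

[7] R. Cleve, D. Gottesman, M. Mosca, R. Somma, and D. Yonge-Mallo. Efficient discrete-time simulations of continuous-time quantum query algorithms. *STOC*, 2009.

[8] E. Farhi, J. Goldstone, S. Gutmann, and M. Sipser. Bound on the number of functions that can be distinguished with k quantum queries. *Phys. Rev. A*, 60, 1999.

[9] J. Gacon, J. Nys, R. Rossi, S. Woerner, and G. Carleo. Variational quantum time evolution without the quantum geometric tensor. arXiv:2303.12839, 2023.

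[10] J. Gacon, C. Zoufal, G. Carleo, and S. Woerner. Simultaneous perturbation stochastic approximation of the quantum Fisher information. *Quantum*, 5:567, 2021.

[11] R. Gill and S. Massar. State estimation for large ensembles. *Phys. Rev. A*, 61:042312, 2000.

[12] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019. Full version: arXiv:1806.01838.

[13] W. Huggins, K. Wan, J. McClean, T. O'Brien, N. Wiebe, and R. Babbush. Nearly optimal quantum algorithm for estimating multiple expectation values. *Phys. Rev. Lett.*, 129:240501, 2022.

[14] U. Keskin, J. Luo, M. Majid, and M. Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718, 2026.

[15] I. Kolotouros and P. Wallden. Random natural gradient. *Quantum*, 8:1503, 2024.

[16] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

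[17] G. H. Low and I. Chuang. Hamiltonian simulation by uniform spectral amplification. arXiv:1707.05391, 2017.

[18] C. Mueller and F. Weissler. Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the n-sphere. *J. Funct. Anal.*, 48, 1982.

[19] M. M. A. Naved, W. Xie, W. Szpankowski, and A. Grama. A locality-aware surrogate for natural-gradient descent in quantum optimization. *NeurIPS*, 2026.

[20] M. M. A. Naved, W. Xie, W. Szpankowski, and A. Grama. Localizing SLD geometry for measurement-efficient quantum natural gradient under circuit noise. arXiv:2612.31576, 2026.

[21] M. A. Sohail, M. Heidari, and S. S. Pradhan. Quantum natural stochastic pairwise coordinate descent. *npj Quantum Information*, 11:109, 2025.

[22] J. Stokes, J. Izaac, N. Killoran, and G. Carleo. Quantum natural gradient. *Quantum*, 4:269, 2020.

[23] B. van Straaten and B. Koczor. Measurement cost of metric-aware variational quantum algorithms. *PRX Quantum*, 2:030324, 2021.

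[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[25] Quantum memory advantage for nonadaptive unitary tomography. arXiv:2612.11096, 2026.

## A Proof of Lemma 4.1

Omitting the marker qubit,

$$A_j\psi=\beta|0\rangle\otimes\phi\otimes X_j|0^m\rangle+\alpha|1\rangle\otimes\gamma(b)\phi\otimes|0^m\rangle,$$

$$B_l\psi=\big(\beta|1\rangle\otimes\gamma_l\phi+\alpha|0\rangle\otimes\gamma_l\gamma(b)\phi\big)\otimes|0^m\rangle .$$

By (1), the means are $\langle A_j\rangle=\alpha^2$ and $\langle B_l\rangle=2\alpha\beta b_l$. The second moments are

$$\langle A_jA_{j'}\rangle=\beta^2\delta_{jj'}+\alpha^2,\qquad\langle A_jB_l\rangle=\alpha\beta b_l,\qquad\langle B_lB_{l'}\rangle=\delta_{ll'} .$$

Since $4\alpha^2\beta^2=1-d^2$, the blocks of $F$ are

$$F_{AA}=\beta^2I+\alpha^2\beta^2\mathbf 1\mathbf 1^\top,\qquad F_{AB}=\alpha\beta d\,\mathbf 1b^\top,\qquad F_{BB}=I-(1-d^2)bb^\top .\tag{4}$$

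The vector $\mathcal M\psi$ is $\psi$ with its probe state replaced by $i|W\rangle$. So $g$ equals $\beta^2/\sqrt m$ on each $A$ coordinate and $0$ on each $B$ coordinate. This proves (3).

The plane spanned by $(\mathbf 1/\sqrt m,0)$ and $(0,b)$ is invariant under $F$. On it, $F$ acts as

$$\begin{pmatrix}\beta^2(1+s^2)&\beta sd\\ \beta sd&d^2\end{pmatrix}.\tag{5}$$

The remaining eigenvalues are $\beta^2$ and $1$. For $s\le1$, the matrix (5) has trace at most $3$ and determinant $\beta^2d^2\ge1/2$. Its eigenvalues therefore lie in $[1/6,3]$. ∎

## B Information Bounds

### B.1 Facts about the sphere

We use four standard facts for the uniform measure on the unit sphere of $\mathbb R^n$. Here $\nabla=(I-\phi\phi^\top)\partial$ is the spherical gradient.

* **(S1)** For smooth $f$, the divergence theorem gives $\mathbb E[\phi_if]=\mathbb E[\nabla_if]/(n-1)$.
* **(S2)** For a complex polynomial $f$ of degree at most $r$,
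$$\mathbb E|\nabla f|^2\le r(r+n-2)\,\mathbb E|f|^2,\qquad\sup|f|^2\le(n+1)^r\,\mathbb E|f|^2 .$$
The first bound follows from the Laplacian eigenvalues of spherical harmonics. The second holds because these polynomials form a rotation-invariant space of dimension at most $(n+1)^r$, whose reproducing kernel has constant diagonal equal to that dimension.
* **(S3)** For real $L$-Lipschitz $f$, $\Pr(|f-\mathbb Ef|\ge t)\le2e^{-c_0nt^2/L^2}$, with $c_0>0$ absolute [16, 24].
* **(S4)** For smooth $f\ge0$, the logarithmic Sobolev inequality [18] gives
$$\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef\le\frac1{2(n-1)}\,\mathbb E\frac{|\nabla f|^2}f .$$

### B.2 Proof of Lemma 5.1

After inserting swaps and a control qubit, every query is the same operator $O=I-\Pi\otimes ww^\top$, where $\Pi$ projects onto control value $1$. The final state is

$$\Psi=U_kOU_{k-1}\cdots OU_0|0\rangle .$$

It is a polynomial in $(b,\phi)$ of degree at most $2k$ in $\phi$, and $P_b(y)=\mathbb E_\phi|\Psi_y|^2$. We call $w$ the *ket* of a query and $w^\top$ its *bra*. It suffices to bound the full Euclidean gradient in $b$, evaluated at a unit vector.

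For $z\in\mathbb R^D$, let $Lz$ be the sum over $t\le k$ of the vectors obtained from $\Psi$ by replacing query $t$ with $\alpha\Pi\otimes(E_1z)w^\top$. Define $Rz$ in the same way using $\alpha\Pi\otimes w(E_1z)^\top$. Since $\partial_{b_l}w=-\alpha E_1\gamma_l\phi$,

$$\partial_{b_l}\Psi=(L+R)\gamma_l\phi,\qquad|Lz|,\,|Rz|\le\sqrt2\,\alpha k|z| .\tag{6}$$

Cauchy–Schwarz gives

$$\sum_y\frac{(\partial_{b_l}P_b(y))^2}{P_b(y)}\le4\,\mathbb E|\partial_{b_l}\Psi|^2\le32\alpha^2k^2 .$$

Summing over $l$ proves the bound $32\alpha^2mk^2$. We now prove the quartic bound.

**Bra derivatives.** The vectors $E_1\gamma_l\phi$ are orthonormal by (1). Apply Bessel's inequality to each of the $k$ terms of $R$, and then the triangle inequality. This gives

$$\sum_l|R\gamma_l\phi|^2\le2\alpha^2k^2 .\tag{7}$$

**Ket derivatives.** Let $L_y$ be row $y$ of $L$, and define

$$z_l=\frac1{D-1}\sum_{i=1}^D(\nabla_iL)\gamma_le_i ,$$

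where $\nabla$ now acts on $\phi$. For any unit $u\in\mathbb R^m$, (S1) gives

$$\mathbb E\big[\overline{\Psi_y}\,L_y\gamma(u)\phi\big]=\frac{\mathbb E\big[L_y\gamma(u)\nabla\overline{\Psi_y}\big]}{D-1}+\mathbb E\Big[\overline{\Psi_y}\sum_lu_l(z_l)_y\Big].\tag{8}$$

The matrix $\gamma(u)$ is orthogonal. Also, (S2) and $2k\le D$ give $\mathbb E|\nabla\Psi_y|^2\le4k(D-1)P_b(y)$. Hence the first term on the right of (8) has modulus at most

$$\left(\frac{4k\,\mathbb E|L_y|^2}{D-1}\,P_b(y)\right)^{1/2},$$

uniformly in $u$. This uniformity is what saves the factor of $m$.

The derivative of $P_b(y)$ in direction $u$ is $2\Re\,\mathbb E[\overline{\Psi_y}\,((L+R)\gamma(u)\phi)_y]$. Apply Cauchy–Schwarz to the remaining terms and maximize over $u$ separately for each $y$:

$$\frac{|\nabla_bP_b(y)|^2}{P_b(y)}\le12\,\mathbb E\left[\frac{4k|L_y|^2}{D-1}+\sum_l|(z_l)_y|^2+\sum_l|(R\gamma_l\phi)_y|^2\right].\tag{9}$$

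By (6), $\sum_y|L_y|^2=\sum_i|Le_i|^2\le2\alpha^2k^2D$. The first term in the bracket therefore sums to at most $16\alpha^2k^3$.

**Pairs of queries.** It remains to bound $\sum_l|z_l|^2$. Expanding the spherical gradient,

$$z_l=\frac D{D-1}z_l'-\frac1{D-1}\Big(\sum_j\phi_j\partial_{\phi_j}L\Big)\gamma_l\phi,\qquad z_l'=\frac1D\sum_i(\partial_{\phi_i}L)\gamma_le_i .\tag{10}$$

The product rule writes $z_l'$ as a sum of at most $2k^2$ terms. Up to sign, each term is formed as follows. The ket of some query $t$ is replaced by $\alpha E_1\gamma_le_i$. One other occurrence of $w$, in a query $t'$, is replaced by $E_be_i$. The result is averaged over $i$, and all other queries remain unitary.

Fix one such term and call it $\chi_l$. We claim that $\sum_l|\chi_l|^2\le4\alpha^2$. There are three cases.

*Case 1: $t'=t$.* The modified query averages to $(\alpha/D)\,\Pi\otimes E_1\gamma_lE_b^\top$. Thus $|\chi_l|\le\alpha/D$, and the claim follows from $m\le D$.

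*Case 2: $t'\ne t$, and the later of the two queries has its ket replaced.* Then

$$\chi_l=\frac\alpha D\sum_iX_2M_iX_1N_i\chi ,$$

where $X_1,X_2$ are unitary and $\chi$ is a unit vector. We have $\|N_i\|_{\rm op}\le\sqrt2$ and $M_i=\Pi\otimes k_iw^\top$ for orthonormal vectors $k_i$. Therefore $\|\sum_iM_iM_i^\dagger\|_{\rm op}\le2$ and $\|\sum_iN_i^\dagger N_i\|_{\rm op}\le2D$. Operator Cauchy–Schwarz gives $|\chi_l|\le2\alpha/\sqrt D$, and again $m\le D$ proves the claim.

*Case 3: $t'>t$, and query $t'$ has its bra replaced.* Then

$$\chi_l=\frac\alpha D\sum_iX_2\big[\Pi\otimes w(E_be_i)^\top\big]X_1\big[\Pi\otimes(E_1\gamma_le_i)w^\top\big]\chi ,$$

where $X_1,X_2,\chi$ do not depend on $l$. Introduce an auxiliary $D$-dimensional register and the vectors

$$\Omega=D^{-1/2}\sum_jE_1e_j\otimes e_j,\qquad\Omega_l=D^{-1/2}\sum_iE_be_i\otimes\gamma_le_i .$$

Let $\chi'=(X_1\otimes I)[\Pi\otimes\Omega w^\top]\chi$. This vector has norm at most $\sqrt2$ and does not depend on $l$. Contracting the auxiliary register shows that

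$$\chi_l=\alpha X_2[\Pi\otimes w\Omega_l^\top]\chi' .$$

The $\Omega_l$ are orthonormal by (1), so Bessel's inequality proves the claim.

The triangle inequality now gives $(\sum_l|z_l'|^2)^{1/2}\le4\alpha k^2$.

The vector $(\sum_j\phi_j\partial_{\phi_j}L)\gamma_l\phi$ is a sum of at most $2k^2$ terms, each of norm at most $2\alpha$. Since $\sqrt m\le D-1$, equation (10) yields $(\sum_l|z_l|^2)^{1/2}\le12\alpha k^2$.

Finally, sum (9) over $y$ and use (7):

$$\sum_y\frac{|\nabla_bP_b(y)|^2}{P_b(y)}\le12\alpha^2(16k^3+144k^4+2k^2)\le2000\,\alpha^2k^4 .\qquad∎$$

### B.3 Proof of Proposition 5.2

We may fix the protocol's classical randomness and assume that each experiment makes at least one query. Take $c_\tau\le1$. Then $T\le3m^2/\alpha^2$, so $D/T^6\to\infty$ as $m\to\infty$, uniformly in $\alpha$ and $q$. In particular, Lemma 5.1 applies to every experiment.

By (S3), every fixed unit vector $u$ satisfies

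$$\Pr_b(|u^\top b|\ge\tau)\le\pi_0:=2e^{-c_0m\tau^2}.\tag{11}$$

The hypothesis implies that $T$ is at most $3c_\tau$ times one of its three terms. We first treat the cases $T\le3c_\tau m^2/(\alpha^2q^3)$ and $T\le3c_\tau m/(\alpha^2q)$.

**Redrawing $\phi$.** Lemma 5.1 averages over $\phi$, whereas the protocol sees the same $\phi$ in every experiment. We compare the actual process with a *fresh* process that redraws $\phi$ before each experiment.

Fix $b$ and a history of outcomes that has positive probability. Its likelihood is $|f(\phi)|^2$, where $f$ is a product of amplitudes and has degree at most $2T$. By (S2), the posterior density of $\phi$ is at most $(D+1)^{2T}$.

For any set of outcomes of the next experiment, let $h(\phi)$ be its probability. The oracle is $2\sqrt2$-Lipschitz in $\phi$, so $h$ is $6T$-Lipschitz. Put $\eta=\tau/(4T)$. By (S3), the posterior probability that $h$ differs from its prior mean by more than $\eta$ is at most

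$$2(D+1)^{2T}\exp\left(-\frac{c_0D\tau^2}{576\,T^4}\right).$$

This is at most $\eta$ once $D/T^6$ exceeds a constant depending on $\tau$.

The next-outcome laws of the two processes therefore differ by at most $2\eta$ in total variation. Coupling them over at most $T$ experiments shows that the full transcripts differ by at most $\tau/2$.

**Information in the fresh process.** Here the probability $P_b(\mathbf y)$ of a transcript is a product of the averaged probabilities in Lemma 5.1. Its score $\nabla_b\log P_b(\mathbf y)$ is a sum of conditional scores, each with conditional mean zero. Outcomes of probability zero cause no difficulty, because a smooth nonnegative function has zero gradient at its zeros.

The squared norms of the scores therefore add in expectation. The query counts satisfy $k_t\le q$ and $\sum_tk_t\le T$, so

$$\sum_{\mathbf y}\frac{|\nabla_bP_b(\mathbf y)|^2}{P_b(\mathbf y)}\le2000\,\alpha^2T\min\{q^3,mq\}\le6000\,c_\tau m^2 .$$

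Apply (S4) to $b\mapsto P_b(\mathbf y)$ and sum over $\mathbf y$. This bounds the mutual information by $I(b;\mathbf y)\le6000\,c_\tau m$.

If $b$ and $\mathbf y$ were independent, the event $|u^\top b|\ge\tau$ would have probability at most $\pi_0$. Data processing for relative entropy therefore bounds its probability in the fresh process by

$$\frac{I(b;\mathbf y)+\log2}{\log(1/\pi_0)} .$$

This is at most $\tau/2$ for small $c_\tau$ and large $m$. Adding the total variation error proves the first two cases.

**Unrestricted coherence.** Now suppose $T\le3c_\tau m/\alpha$, and fix $\phi$. Deferring measurements turns the protocol into one unitary circuit with $T$ controlled queries and final state $\Psi_b$.

Let $V_0$ be the reflection in (2) with $\psi$ replaced by $E_0\phi$. It is independent of $b$. The difference $V-V_0$ has norm at most $4\alpha$ and is a polynomial of degree at most $2$ in $b$.

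Expand $\Psi_b$ in powers of $V-V_0$, and put $r=\lceil66c_\tau m\rceil\ge8e\alpha T$. The terms of order greater than $r$ have total norm at most

$$\sum_{i>r}\binom Ti(4\alpha)^i\le\sum_{i>r}\Big(\frac{4e\alpha T}i\Big)^i\le2^{-r}.$$

The other terms form a vector-valued polynomial of degree at most $2r$ in $b$. They lie in a subspace that is independent of $b$ and has dimension at most $\binom{m+2r}{2r}$. Let $Q$ project onto this subspace, and let $Q_u$ project onto the outcomes with output $u$. Then

$$|Q_u\Psi_b|^2\le2\operatorname{tr}(QQ_u)+2|Q_u(I-Q)\Psi_b|^2 .$$

Multiply by the indicator of $|u^\top b|\ge\tau$, sum over $u$, and average over $b$. By (11),

$$\Pr(|u^\top b|\ge\tau)\le2\pi_0\binom{m+2r}{2r}+2\cdot4^{-r}.$$

For small $c_\tau$ and large $m$, the binomial coefficient is at most $e^{c_0m\tau^2/2}$. The right side is then at most $\tau$ for large $m$. ∎

## C Lower Bounds

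By (5), the determinant of $F+\lambda I$ on the invariant plane is

$$Z=(\beta^2+\lambda)(d^2+\lambda)+\lambda\beta^2s^2 .$$

The gradient lies in this plane. Solving the $2\times2$ system gives

$$x_B^\star=-\frac{\beta^3sd}Z\,b,\qquad\Gamma(g)=\frac{\beta^4}{\beta^2(1+s^2)+\lambda},\qquad\frac{\Gamma(x^\star)}{\Gamma(g)}=1+\frac{\beta^2s^2d^2}Z .\tag{12}$$

### C.1 Lower bounds in Theorem 5.3 and Corollary 5.4

Take $s=60\varepsilon\le1$, so that $\alpha=60\varepsilon/\sqrt m\le1/3$ for $m\ge9$. Then $Z\le5$ and $\beta^3d\ge1/2$, so (12) gives $|x_B^\star|\ge s/10=6\varepsilon$.

Suppose $\|v-x^\star\|_\lambda\le\varepsilon$. Since $F\succeq I/6$, we have $|v_B-x_B^\star|\le3\varepsilon$. The vector $u=v_B/|v_B|$ then satisfies $|u^\top b|\ge\sqrt3/2$.

A successful protocol achieves this with probability at least $2/3$. Proposition 5.2 with $\tau=1/2$ forces

$$T>c_{1/2}\left(\frac{m^3}{s^2q^3}+\frac{m^2}{s^2q}+\frac{m^{3/2}}s\right)\ge c\,\Phi .$$

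The additional properties claimed in the theorem follow from Section 4.1 and Lemma 4.1.

For Corollary 5.4, equation (4) gives $F_{BA}\mathbf 1/\sqrt m=\beta sd\,b$, a vector of norm at least $30\varepsilon$. An $\varepsilon$-accurate estimate of $F$ thus yields a unit vector $u$ with $|u^\top b|\ge1/2$, and the same bound applies. ∎

### C.2 Proof of Theorem 5.5

As $m\to\infty$ with $s$ fixed, the ratio in (12) tends to

$$1+\frac{s^2}{(1+\lambda)^2+\lambda s^2}.$$

This tends to $1+1/\lambda$ as $s\to\infty$. Fix $s$ so that it exceeds $\kappa$. The first property then holds for large $m$.

Choose $c$, depending on $s$ and $\tau$, so that Proposition 5.2 applies. Take $u=v_B/|v_B|$, with any choice of $u$ if $v_B=0$. With probability at least $1-\tau$, we have $|\zeta|\le\tau|v_B|$. On this event, (3) and $|v_A|\ge|\xi|$ give

$$\|v\|_\lambda^2\ge(\beta^2+\lambda)\xi^2+(\beta s\xi+d\zeta)^2+(\tau^{-2}-1)\zeta^2 .$$

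Minimizing the last two terms over $\zeta$ and using $d\le1$ bounds their sum below by $(1-\tau^2)\beta^2s^2\xi^2$. Therefore

$$\|v\|_\lambda^2\ge(1-\tau^2)\big(\beta^2(1+s^2)+\lambda\big)\xi^2 .$$

Since $g^\top v=\beta^2\xi$, we conclude that $\Gamma(v)\le\Gamma(g)/(1-\tau^2)\le(1+\tau)\Gamma(g)$. ∎

## D Upper Bounds

A *block-encoding* of a matrix $A$, possibly rectangular, is a unitary having $A$ as a designated block. Products of block-encoded matrices can be block-encoded with one use of each factor. The same holds for linear combinations whose coefficients have total modulus at most $1$.

We use two further results from [12, 17]. Write $A=\sum_i\sigma_iu_iv_i^\dagger$, including zero singular values. A "use" of $A$ may be controlled or inverted.

* **(Q1)** Let $Q$ be a real polynomial of degree $r$ with $|Q|\le1$ on $[-1,1]$. Then $O(r)$ uses of $A$ block-encode $\sum_iQ(\sigma_i)u_iv_i^\dagger$ if $Q$ is odd, and $\sum_iQ(\sigma_i)v_iv_i^\dagger$ if $Q$ is even.
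* **(Q2)** For $a>1$, there is a circuit with $O(a\log(a/\delta))$ uses of $A$ that block-encodes a matrix within $\delta$ of $aA$ whenever $\|A\|_{\rm op}\le1/(2a)$.

### D.1 Proof of Lemma 4.2

**Factoring the metric.** Two controlled queries prepare

$$\psi'=\frac{|0\rangle\otimes\psi+|1\rangle\otimes\overline\psi}{\sqrt2}.$$

Put $G_j'=\widetilde G_j\oplus\overline{\widetilde G_j}$, and define

$$Je_j=(I-\psi'\psi'^\dagger)G_j'\psi',\qquad h=\big((-i\mathcal M)\oplus\overline{(-i\mathcal M)}\big)\psi' .$$

Averaging the two branches takes real parts of inner products. In particular, $\langle\psi',h\rangle=\Re(-iC)=0$, and

$$J^\dagger J=F,\qquad J^\dagger h=g .$$

To block-encode $J/\sqrt p$, prepare $\psi'$ and apply $G_j'$ controlled on the index $j$. Then project the index onto its uniform state, and project the other register onto the complement of $\psi'$. The last projection is performed by unpreparing $\psi'$ and testing for zero. This takes $O(1)$ queries. Since $\mathcal M$ is a known contraction, the column $h$ also has a block-encoding with $O(1)$ queries.

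**Approximating the resolvent.** Let $\omega=K/p$, and choose $\varrho\in(0,1)$ with $(1-\varrho)^2=4\varrho\omega$. Then $1-\varrho\ge\sqrt\omega/2$. For $\sigma=\sin\vartheta$, the Poisson kernel identity reads

$$\frac\omega{\sigma^2+\omega}=\frac{1-\varrho}{1+\varrho}\Big(1+2\sum_{j\ge1}\varrho^j\cos2j\vartheta\Big).$$

Each $\cos2j\vartheta$ is an even polynomial of degree $2j$ in $\sigma$. The coefficients are positive and sum to $1$.

Truncating the series gives an even polynomial $Q_0$ of degree $O(\omega^{-1/2}\log(p/\delta))$ with $|Q_0|\le1$ and error at most $\delta\sqrt\omega$. The odd polynomial $Q_1=\sigma Q_0/\sqrt\omega$ is within $\delta$ of $\sqrt\omega\,\sigma/(\sigma^2+\omega)$. Hence $|Q_1|\le\frac12+\delta\le1$.

Apply (Q1) with $Q_0$ to $J/\sqrt p$, and with $Q_1$ to $J^\dagger/\sqrt p$. This block-encodes, each within $\delta$, the two bracketed matrices in the identity

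$$r(x)=K^{-1/2}\big[\sqrt K(F+KI)^{-1}J^\dagger\big]h-x+(1-\lambda/K)\big[K(F+KI)^{-1}\big]x .$$

After normalizing $x$, the coefficients have total modulus at most $\nu$. We therefore block-encode a column $z\in\mathbb C^p$ with $|\nu z-r(x)|\le\nu\delta$.

If $a=1$, set $z'=z$. Otherwise, apply (Q2) to obtain a column $z'$. When $|r(x)|\le1/(4a)$, we have $|z|\le1/(2a)$ and so $|z'-az|\le\delta$. In both cases the query count is as stated.

**Reading out.** Start a control qubit in $|+\rangle$. On one branch, run the block-encoding of $z'$. On the other, prepare the uniform vector $p^{-1/2}\mathbf 1$ in the designated block. Measure the control in the $\pm$ basis and measure all other qubits.

The probability of landing in the block with sign $\pm$ and index $j$ is $|z_j'\pm p^{-1/2}|^2/4$. On this outcome, output $Y=\pm(\nu/a)\sqrt p\,e_j$. Otherwise output $0$.

Then $\mathbb EY=(\nu/a)\Re z'$, which is within $2\nu\delta$ of the real vector $r(x)$. Since $Y$ has at most one nonzero coordinate and $F_{jj}+\lambda\le2$, we also have $\|Y\|_\lambda^2\le2p\nu^2/a^2$. ∎

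### D.2 Upper bounds in Theorem 5.3 and Corollary 5.4

Set $\delta=(\lambda\varepsilon/p)^2/100$. Choose $\ell=C_\lambda\log^2(p/\varepsilon)$ so that Lemma 4.2 uses at most $a\ell\sqrt{p/K}$ queries.

Write $\Delta_t=x_t-x^\star$. Then $\|\Delta_0\|_\lambda\le1$, and

$$\nu_t=1+2|x_t|\le\frac{3(1+\|\Delta_t\|_\lambda)}{\sqrt\lambda}.\tag{13}$$

Since $\|F+\lambda I\|_{\rm op}\le2p$, the bias in Lemma 4.2 has natural norm at most $2\sqrt{2p}\,\nu_t\delta$.

**Small coherence: $q<\ell$.** Each of $\Re\langle\widetilde G_j\widetilde G_l\rangle$, $\langle\widetilde G_j\rangle$ and $g_j$ is the expectation of a known Hermitian contraction. For a target error $\eta\le1$, estimate each one independently as follows.

* Use $O(p/\eta^2)$ shots for each second moment. A symmetric $p\times p$ matrix whose upper entries are independent, centered and subgaussian of scale $\sigma$ has norm $O(\sigma\sqrt p)$ with probability at least $0.9$ [24]. So the operator-norm error is at most $\eta$.
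* Use $O(p^2/\eta^2)$ shots for each mean. By Markov's inequality, the vector of means has error at most $\eta/\sqrt p$ with probability at least $0.9$. Its outer product then has error at most $2\eta$.
* Use $O(p/\eta^2)$ shots for each $g_j$. Then $|\hat g-g|\le\eta$ with probability at least $0.9$.

The total is $O(p^3/\eta^2)$ shots, and all three events hold with probability at least $0.7$. They give $\|\widehat F-F\|_{\rm op}\le3\eta$, which proves the upper bound in Corollary 5.4.

Now take $\eta=\lambda\varepsilon/8$ and $v=(\widehat F+\lambda I)^{-1}\hat g$. We have $\widehat F+\lambda I\succeq\frac12(F+\lambda I)$ and $|x^\star|\le\lambda^{-1/2}$. Hence

$$\|v-x^\star\|_\lambda\le\frac2{\sqrt\lambda}\,\big|\hat g-g-(\widehat F-F)x^\star\big|\le\frac{8\eta}\lambda=\varepsilon .$$

This protocol is $1$-coherent and costs $O(p^3/(\lambda\varepsilon)^2)$. For $q<\ell$, that is $\widetilde O(p^3/(q^3\varepsilon^2))$.

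**Intermediate coherence: $\ell\le q\le\ell\sqrt p$.** Run Algorithm 1 with $a_t=n_t=1$ and

$$K=\frac{p\ell^2}{q^2},\qquad\mu=\frac\lambda K,\qquad\eta=\frac{\lambda\mu\varepsilon^2}{2000\,p}.$$

Then $1\le K\le p$, each experiment uses at most $q$ queries, and $4\delta^2\le\eta\mu$.

The matrix $I-\eta S$ contracts the natural norm by the factor $1-\eta\mu$. Splitting the next error into its mean and fluctuation, and then using convexity, gives

$$\begin{aligned}\mathbb E\big[\|\Delta_{t+1}\|_\lambda^2\mid x_t\big]&\le\Big((1-\eta\mu)\|\Delta_t\|_\lambda+2\eta\sqrt{2p}\,\nu_t\delta\Big)^2+2\eta^2p\nu_t^2\\&\le(1-\eta\mu)\|\Delta_t\|_\lambda^2+\frac{8\eta p\nu_t^2\delta^2}\mu+2\eta^2p\nu_t^2\\&\le(1-\eta\mu)\|\Delta_t\|_\lambda^2+4\eta^2p\nu_t^2 .\end{aligned}$$

By (13), the last term is at most $\frac1{24}\eta\mu\varepsilon^2(1+\|\Delta_t\|_\lambda^2)$. Therefore

$$\mathbb E\|\Delta_{t+1}\|_\lambda^2\le\Big(1-\frac{\eta\mu}2\Big)\mathbb E\|\Delta_t\|_\lambda^2+\frac{\eta\mu\varepsilon^2}{24}.$$

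After $t_0=\lceil2\log(12/\varepsilon^2)/(\eta\mu)\rceil$ rounds, $\mathbb E\|\Delta_{t_0}\|_\lambda^2\le\varepsilon^2/6$. Markov's inequality gives success probability at least $5/6$. The cost is at most

$$qt_0=\widetilde O\left(\frac{qpK^2}{\varepsilon^2}\right)=\widetilde O\left(\frac{p^3}{q^3\varepsilon^2}\right).$$

**Large coherence: $q>\ell\sqrt p$.** Take $K=\eta=1$ and $\rho_t=(1-\lambda/2)^t$. Let $t_0=O(\lambda^{-1}\log(1/\varepsilon))$ be the first index with $\rho_{t_0}\le\varepsilon$. For $t<t_0$, set

$$a_t=\max\left\{1,\ \min\Big\{\frac q{\ell\sqrt p},\frac{\sqrt\lambda}{4\rho_t}\Big\}\right\},\qquad n_t=\left\lceil\frac{4000\,t_0\,p}{\lambda^3a_t^2\rho_t^2}\right\rceil .$$

Each experiment uses at most $q$ queries. Also, $a_t\le1/(4\varepsilon)$, so $\delta\le1/(4a_t)$.

Suppose that $\|\Delta_t\|_\lambda\le\rho_t$. Then $\nu_t\le6/\sqrt\lambda$ and $|r(x_t)|\le\rho_t/\sqrt\lambda$, so the bias bound of Lemma 4.2 applies. The next error has three parts.

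* The vector $(I-S)\Delta_t$ has natural norm at most $(1-\lambda)\rho_t$.
* The bias has natural norm at most $12\sqrt{2p/\lambda}\,\delta\le\lambda\rho_t/4$.
* The fluctuation has expected squared natural norm at most $72p/(\lambda a_t^2n_t)$. By Markov's inequality, its norm exceeds $\lambda\rho_t/4$ with probability at most $1/(3t_0)$.

Thus $\|\Delta_{t+1}\|_\lambda\le\rho_{t+1}$ except with probability $1/(3t_0)$. Induction and a union bound give $\|\Delta_{t_0}\|_\lambda\le\varepsilon$ with probability at least $2/3$.

Since $a_t\rho_t\le1$ and $\rho_t>\varepsilon$, round $t$ costs at most

$$n_ta_t\ell\sqrt p=\widetilde O\left(\frac{p^{3/2}}{a_t\rho_t^2}\right)=\widetilde O\left(\frac{p^2}{q\varepsilon^2}+\frac{p^{3/2}}\varepsilon\right).$$

Summing over the $t_0$ rounds completes the proof of Theorem 5.3. ∎
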